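\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}{\operatorname{av}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rid}{R^{\mathrm{id}}}
\newcommand{\Rbl}{R^{\mathrm{bl}}}

\title{On the Ramsey Numbers of Global Self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramsey's theorem has been used to explain how Global Self-attention (GSA) can imitate edge dropping in Graph Convolutional Networks: among any $4^r$ vertices, some $r$ influence one another with a common sign. However, the signs produced by an attention head of width $k$ come from a matrix of rank $k$. In this paper, we ask how wide a head must be before exponentially many vertices are needed. We prove that this happens if and only if $k=\Omega(r^2)$. The proof rests on a sharp theorem about arbitrary real matrices. If a matrix of rank $k$ has no zero entry, then it has a submatrix of relative size $\exp(-O(\sqrt{k\log(2/\epsilon)}))$ in which all but an $\epsilon$ fraction of the entries have the same sign. We deduce the order of the logarithm of the Ramsey number, for all $k$ and $r$, for query--key blocks of a general head, and we obtain the same order for vertex groups of an identity head. It also follows that the smallest sign-rank of a Ramsey graph on $n$ vertices is $\Theta(\log^2 n)$.
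\end{abstract}

\section{Introduction}
\label{sec:intro}
A Graph Convolutional Network (GCN) \cite{kipf} passes information along edges, while the Global Self-attention (GSA) mechanism lets every pair of vertices interact. Wang and Deng \cite{wang} combine the two and argue that attention can act like DropEdge \cite{rong}. They label each pair of vertices with a positive or negative \emph{feature influence} and use Ramsey's theorem to find groups in which all labels agree. A vertex that attends to its own group receives a coherent signal, which cancels one of its graph neighbors. The cost of this argument is a Ramsey number, which is exponential in the size $r$ of a group.

That estimate allows the labels to be arbitrary. In a network, they are computed from features that have been projected to $k$ channels, so they are the signs of a matrix of rank at most $k$. This raises a question: \emph{what is the Ramsey number of the sign patterns that a head of width $k$ can produce?} Known geometric results bound it by $r^{O(k)}$ \cite{alon}. They leave open whether a width of about $r$ already makes it exponential.

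We find that the relevant parameter is $\sqrt{k}$. For $k\le r^2$, the logarithm of the Ramsey number is $\sqrt{k}$ up to powers of $\log(2r/\sqrt{k})$, so the number is exponential in $r$ exactly when $k=\Omega(r^2)$. In two settings we determine its logarithm up to a constant factor, as
\begin{equation}
\label{eq:Lambda}
\Lambda(k,r)=\sqrt{k\log(1+r^2/k)}+\log r .
\end{equation}
The first is the head with identity attention matrices, which is the one analyzed in \cite{wang}. The second is the bipartite problem for a general head, where $r$ queries must share $r$ keys. We also show that identity matrices change the answer for groups. At fixed width they give linear growth in $r$, whereas general symmetric heads can force a polynomial of degree $\Omega(\sqrt{k/\log k})$.

The main difficulty is that the magnitudes of the entries are unrestricted, so there is no margin to start from. We create an average margin of order $1/\sqrt{k}$ by rescaling the rows and columns and passing to a random submatrix. We then show that this margin can be raised to any small value $q$ while keeping a fraction $e^{-O(kq)}$ of the entries. Finally, we use the margin to remove most entries of the wrong sign.

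Section~\ref{sec:review} reviews earlier work, and Section~\ref{sec:model} defines the Ramsey numbers. The theorems and proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:conseq} applies them to edge dropping and to Ramsey graphs, and Section~\ref{sec:conclusion} states what remains open.

\section{Related Work}
\label{sec:review}
For unrestricted signs, the Ramsey number lies between $2^{\Omega(r)}$ and $4^r$ \cite{erdos,es}. The rank of a head is a known constraint on attention \cite{bhoj}, but we know of no study of its effect on this number. The closest result is due to Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir \cite{alon}. They find a submatrix of constant sign and relative size $2^{-O(k)}$ in every matrix of rank $k$, which yields the bound $r^{O(k)}$. Polynomial bounds also hold for graphs of bounded VC-dimension (see \cite{sun}). VC-dimension cannot explain a threshold at $r^2$, since a random graph on $n$ vertices has VC-dimension $O(\log n)$. For the sign-rank of Ramsey graphs, the best earlier lower bound known to us is $\Omega(\log n)$, obtained by combining \cite{promel} with \cite{afr}.

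A square root of the rank is familiar from the log-rank problem. Lovett \cite{lovett} found large constant submatrices in Boolean matrices of low rank, and Rothvoss \cite{rothvoss} gave a proof by intersecting random rectangles. Sudakov and Tomon \cite{st} and Hunter, Milojevi\'c, Sudakov and Tomon \cite{hmst} developed an iteration based on discrepancy. We borrow both techniques. Those results restrict the values of the entries, while ours use only their signs. The additional steps here are a starting argument based on Forster's normalization \cite{forster}, and an iteration that alternately raises the mean and shrinks a factorization norm.

Our lower bounds follow an established idea, which is to use the signs of inner products of random vectors. Cliques in such graphs were studied in \cite{dglu}, and dimension of order $r^2$ is used in the Ramsey constructions of Ma, Shen and Xie \cite{msx} and of Hunter, Milojevi\'c and Sudakov \cite{hms}. The new half of the threshold is therefore the necessity of this dimension, for every bilinear construction. It is also known, through the Frankl--Wilson graphs, that the degree of a geometric Ramsey number can grow with the complexity of its description \cite{tomon}. We show that it grows as a power of the rank.

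\section{Sign Patterns of the Global Self-attention Mechanism}
\label{sec:model}
\subsection{GSA Layers and Feature Influences}
Let $H$ have the vertex features $h_1,\dots,h_n$ as its rows, and let $\tilde A$ be the normalized adjacency matrix. The layer of \cite{wang} maps $H$ to $\sigma((\tilde AH+\gamma O)W)$, where the rows of $O$ are
\[
o_i=\sum_j\beta_{ij}\,h_jW_hW_g,\qquad
\beta_{ij}=\frac{e^{s_{ij}}}{\sum_{j'}e^{s_{ij'}}},\qquad
s_{ij}=\langle h_iW_l,h_jW_r\rangle .
\]
The \emph{width} $k$ is the number of columns of $W_l$, $W_r$ and $W_h$. In an \emph{identity head}, all four attention matrices are identities.

The influences in \cite{wang} are abstract labels, which record whether one vertex strengthens or weakens another. We take them to be the signs of the matrix $S=(s_{ij})$, which has rank at most $k$. Every matrix $UV^T$ of rank at most $k$ occurs, by taking $H=[U\ V]$ and coordinate projections for $W_l,W_r$. Identity heads with signed features give exactly the positive semidefinite matrices of rank at most $k$.

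\begin{remark}
Other readings of an influence also give matrices of low rank. The first-order effect of the message from $j$ on $\|h_i\|^2$ has the sign of $h_jW_hW_gh_i^T$, and these numbers form a matrix of rank at most $k$. The signs of $\beta_{ij}-1/n$ are those of a matrix of rank at most $k+1$. We exclude zero entries below. They can be made positive by adding a small constant, which raises the rank by at most one.
\end{remark}

\subsection{Ramsey Numbers of a Head}
\begin{definition}
A square matrix $S$ is \emph{sign-symmetric} if $s_{ij}s_{ji}>0$ for all $i\ne j$. A set of vertices is \emph{homogeneous} if $s_{ij}$ has the same sign for all distinct $i,j$ in the set. For $k\ge1$ and $r\ge2$, we define three numbers.
\begin{enumerate}
\item $R_k(r)$ is the least $n$ such that every sign-symmetric $n\times n$ matrix of rank at most $k$ has a homogeneous set of size $r$.
\item $\Rid_k(r)$ is defined in the same way, with $S$ also required to be positive semidefinite.
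\item $\Rbl_k(r)$ is the least $n$ such that every $n\times n$ matrix of rank at most $k$ with no zero entry has an $r\times r$ submatrix of constant sign.
\end{enumerate}
\end{definition}

All three are nondecreasing in $k$ and $r$ and are at least $r$. Moreover, $\Rid_k(r)\le R_k(r)\le4^r$. The block number is the appropriate one when the signs are not symmetric. For instance, the scores $s_{ij}=i-j+\frac12$ have no homogeneous pair.

\section{Theoretical Analysis of the Ramsey Numbers}
\label{sec:analysis}
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change from line to line. Recall $\Lambda$ from \eqref{eq:Lambda}.

\begin{theorem}
\label{thm:main}
Let $k\ge1$ and $r\ge2$, and put $u=2r/\sqrt{k}$.
\begin{enumerate}
\item[(a)] Both $\log\Rbl_k(r)$ and $\log\Rid_k(r)$ lie between $c\Lambda(k,r)$ and $C\Lambda(k,r)$.
\item[(b)] If $k\ge r^2$, then $e^{cr}\le R_k(r)\le 4^r$. If $k\le r^2$, then
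\[
c\sqrt{k}\,(\log u)^{1/2}\le\log R_k(r)\le C\sqrt{k}\,(\log u)^{3/2}.
\]
\item[(c)] If $r\ge k\ge2$, then $R_k(r)\ge r^{c\sqrt{k/\log k}}$, whereas $\Rid_k(r)\le C^kr$.
\end{enumerate}
\end{theorem}

The upper bound in (b) equals $2Cr(\log u)^{3/2}/u$. Hence, as $r\to\infty$, we have $R_k(r)=e^{o(r)}$ if and only if $k=o(r^2)$. Section~\ref{sub:rect} proves the main tool, Section~\ref{sub:upper} the upper bounds, and Section~\ref{sub:lower} the lower bounds.

\subsection{Nearly Homogeneous Rectangles}
\label{sub:rect}
A \emph{rectangle} $Q=X\times Y$ is a set of rows times a set of columns. Its \emph{density} is the fraction of all entries that it contains. It is \emph{$\epsilon$-pure} if one of the two signs occupies at most an $\epsilon$ fraction of its entries.

\begin{theorem}
\label{thm:rect}
Let $0<\epsilon\le1/2$. Every real matrix of rank at most $k$ with no zero entry has an $\epsilon$-pure rectangle of density at least $\exp(-C\sqrt{k\log(2/\epsilon)})$.
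\end{theorem}

Remark~\ref{rem:sharp} will show that the exponent is optimal. We write $\av(M)$ for the average entry of a matrix $M$, and products and powers inside $\av$ are entrywise. The factorization norm is
\[
\Gamma(M)=\min\Big\{\max_i\|x_i\|\cdot\max_j\|y_j\|:\ M_{ij}=\langle x_i,y_j\rangle\Big\}.
\]
It dominates every $|M_{ij}|$ and does not increase on submatrices. We call $M$ \emph{normalized} if its rank is at most $k$ and $\Gamma(M)\le1$. We need three published results.

\begin{lemma}
\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(i)] (Forster \cite{forster}.) Let $m\ge k$, and suppose that every $k$ of the vectors $x_1,\dots,x_m\in\mathbb R^k$ are linearly independent. Then there is an invertible $F$ such that the unit vectors $\hat x_i=Fx_i/\|Fx_i\|$ satisfy $\frac1m\sum_i\hat x_i\hat x_i^T=I/k$.
\item[(ii)] (Grothendieck's inequality in dual form, with constant less than $2$ \cite{krivine}.) If $\Gamma(M)\le1$, there are jointly distributed random signs $a_i,b_j$ with $\E a_ib_j=M_{ij}/2$.
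\item[(iii)] (Alon et al.\ \cite{alon}.) A matrix of rank at most $k$ with no zero entry has a rectangle of constant sign and density at least $4^{-k-1}$.
\end{enumerate}
\end{lemma}

In (ii), multiply all signs by one independent uniform sign, so that $\E a_i=\E b_j=0$. Let $Q_T$ be the intersection of $T$ independent copies of $\{i:a_i=1\}\times\{j:b_j=1\}$. This is a random rectangle with
\begin{equation}
\label{eq:round}
\Pr[(i,j)\in Q_T]=4^{-T}(1+M_{ij}/2)^T .
\end{equation}
Put $q_0=1/(4\sqrt{k})$. The first step creates a margin, using the freedom to choose either sign.

\begin{lemma}
\label{lem:start}
Let $S$ be as in Theorem~\ref{thm:rect}. On some rectangle of density at least $e^{-C\sqrt{k}}$, there is a normalized matrix that has the signs of $S$ or of $-S$ and has average at least $q_0$.
\end{lemma}
\begin{proof}
Write $s_{ij}=\langle x_i,y_j\rangle$ in dimension $k'=\operatorname{rank}S$. Perturb the $x_i$ into general position without changing any sign, and take $F$ from Lemma~\ref{lem:known}(i). Let $M_{ij}$ be the inner product of the unit vectors in the directions $Fx_i$ and $F^{-T}y_j$. Then $M$ is normalized, it has the signs of $S$, and $\av(M^2)=1/k'\ge1/k$.

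Let $T=\lceil6\sqrt{k}\rceil$ and $Z_\pm=\av((1\pm M/2)^T)$. By Jensen's inequality,
\[
Z_++Z_-=2\sum_j\binom{T}{2j}\av\big((M/2)^{2j}\big)
\ge2\sum_j\binom{T}{2j}(4k)^{-j}\ge(1+2q_0)^T .
\]
After replacing $M$ by $-M$ if necessary, $Z=Z_+$ satisfies
\[
Z^{1/T}\ge2^{-1/T}(1+2q_0)\ge1+2q_0-\frac{3}{2T}\ge1+q_0 .
\]
Since $1+M/2$ is positive, $\av((1+M/2)^{T+1})\ge Z^{1+1/T}$. Therefore
\[
\av\big((M-q_0)(1+M/2)^T\big)\ge2Z^{1+1/T}-(2+q_0)Z\ge q_0 .
\]
By \eqref{eq:round}, some rectangle $Q$ has $\av((M-q_0)1_Q)\ge4^{-T}q_0$. The average of $M$ on $Q$ exceeds $q_0$. As $M-q_0\le1$, the density of $Q$ is at least $4^{-T}q_0$.
\end{proof}

The second step amplifies the margin. If the variance is large, we can increase the mean. If it is small, the low rank lets us decrease the norm instead.

\begin{lemma}
\label{lem:step}
Let $M$ be normalized, with $q=\av(M)\in[q_0,1/4]$. There is a rectangle $Q$, of some density $\delta>0$, such that one of $M|_Q$ and $2M|_Q$ is normalized and has average at least $q+2^{-13}/(k\delta)$.
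\end{lemma}
\begin{proof}
Put $D_{ij}=M_{ij}-q$ and $v=\av(D^2)$. Suppose first that $v\ge2^{-10}/k$. By \eqref{eq:round},
\[
\E\av(D1_{Q_1})=\tfrac14\av\big(D(1+M/2)\big)=v/8 .
\]
So some rectangle $Q$ has $\av(D1_Q)\ge2^{-13}/k$, and $M|_Q$ has the required average.

Now suppose that $v<2^{-10}/k$. Take a singular value decomposition $D_{ij}=\sum_l\tau_lf_l(i)g_l(j)$, where the $f_l$ and the $g_l$ are orthonormal for the uniform probability measures. It has at most $k+1$ terms, and $\sum_l\tau_l^2=v$. Hence $\sum_l\tau_l\le\sqrt{(k+1)v}<1/16$.

The vectors $x_i=(\sqrt{\tau_l}f_l(i))_l$ and $y_j=(\sqrt{\tau_l}g_l(j))_l$ factor $D$, and each family has mean squared length below $1/16$. Let $Q$ consist of the rows and columns whose vectors have squared length at most $1/8$. By Markov's inequality, $\delta\ge1/4$. Also $\Gamma(M|_Q)\le q+1/8<1/2$, so $2M|_Q$ is normalized. By Cauchy--Schwarz, the average of $D$ on $Q$ is at least $-\sqrt{v/\delta}\ge-q_0/4$. Thus the average of $2M|_Q$ is at least
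\[
2q-q_0/2\ge q+q_0/2\ge q+2^{-13}/(k\delta). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Put $\ell=\log(2/\epsilon)>1$. If $\ell>k$, use Lemma~\ref{lem:known}(iii). Otherwise let $q_*=\frac14\sqrt{\ell/k}\in[q_0,1/4]$. Apply Lemma~\ref{lem:start}, and then apply Lemma~\ref{lem:step} for as long as the average is below $q_*$. Each step gains at least $2^{-13}/k$, so the process stops.

A step with gain $g$ has $\log(1/\delta)\le1/\delta\le2^{13}kg$. The gains before the last step sum to at most $q_*$, and the last gain is at most $1$. Hence the sum of $\log(1/\delta)$ over all steps is at most $2^{13}kq_*+\log(2^{13}k)$. We obtain a normalized matrix $M$ with $\av(M)\ge q_*$, on a rectangle of density at least $e^{-C\sqrt{k\ell}}$. It has the signs of $S$ or of $-S$.

Finally, apply \eqref{eq:round} to $M$ with $T=\lceil4\ell/q_*\rceil$. Jensen's inequality gives $\av((1+M/2)^T)\ge(1+q_*/2)^T\ge2/\epsilon$, while each negative entry is retained with probability at most $4^{-T}$. Thus
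\[
\E\Big[\av(1_{Q_T})-\epsilon^{-1}\av(1_{Q_T}1_{M<0})\Big]\ge4^{-T}/\epsilon .
\]
Some outcome is therefore $\epsilon$-pure and has relative density at least $4^{-T}\ge e^{-C\sqrt{k\ell}}$.
\end{proof}

\subsection{Upper Bounds}
\label{sub:upper}
For a sign-symmetric matrix, call a vertex set $U$ \emph{$\epsilon$-sparse} if one sign occurs on at most $\epsilon|U|^2$ ordered pairs of distinct vertices of $U$. We pass from rectangles to sparse sets by the recursion of Erd\H{o}s and Hajnal \cite{eh,fs}.

\begin{lemma}
\label{lem:sparse}
Let $j,m\ge1$ be integers. A sign-symmetric matrix of rank at most $k$ on at least $m\exp(C\sqrt{k}\,j^{3/2})$ vertices has a $2^{1-j}$-sparse set of size $2^jm$.
\end{lemma}
\begin{proof}
Let $\eta=8^{-j}/4$, and let $\delta=e^{-C\sqrt{kj}}$ be a density guaranteed by Theorem~\ref{thm:rect} for $\epsilon=\eta$. We claim that every vertex set $V$ with $|V|\ge m(6/\delta)^t$ contains $2^t$ disjoint $m$-sets with the following structure. They are the leaves of a complete binary tree, and each internal node has a sign. At most a fraction $4\eta$ of the vertex pairs between the two subtrees of a node disagree with its sign.

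The case $t=0$ is clear. For $t\ge1$, split $V$ into two parts of size at least $|V|/3$, and take an $\eta$-pure rectangle $X\times Y$ between them. Both sides have size at least $\delta|V|/3$. Give the root the majority sign. At least half of the vertices of $X$ have at most $2\eta|Y|$ disagreements with $Y$. Apply induction among them, and let $X'$ be the union of the resulting leaves. At least half of the vertices of $Y$ have at most $4\eta|X'|$ disagreements with $X'$. Applying induction among these proves the claim.

In a binary tree with signed nodes, let $n_+$ and $n_-$ be the largest numbers of leaves whose pairwise lowest common ancestors are all positive, respectively all negative. At each node, one of these quantities is the sum of its values on the two subtrees, and the other is their maximum. By induction, $n_+n_-$ is at least the number of leaves.

Taking $t=2j$, we find $2^j$ leaves with a common sign. In their union, at most $2^jm^2$ ordered pairs lie within a leaf. At most $4\eta(4^jm)^2=2^jm^2$ other ordered pairs have the wrong sign. The union is therefore $2^{1-j}$-sparse.
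\end{proof}

An identity head needs no recursion, because the same random half-spaces can be used for rows and columns. This is a form of the rounding in \cite{kms}.

\begin{lemma}
\label{lem:id}
Let $j\ge1$ be an integer and $T=\lceil8\sqrt{j(k+j)}\rceil$. A sign-symmetric positive semidefinite $n\times n$ matrix of rank at most $k$, with $n\ge2$, has a $2^{1-j}$-sparse set of size at least $2^{-T}n$.
\end{lemma}
\begin{proof}
Rescale the matrix to the Gram matrix $G$ of unit vectors in $\mathbb R^k$. Let $U$ index the vectors that lie in $T$ independent uniformly random half-spaces through the origin. The vertices $a$ and $b$ both belong to $U$ with probability $4^{-T}\phi(G_{ab})$, where $\phi(z)=(1+\frac2\pi\arcsin z)^T$.

The power series of $\phi$ converges absolutely on $[-1,1]$ and has nonnegative coefficients. The coefficient of $z^{2j}$ is at least $\binom{T}{2j}(2/\pi)^{2j}$. Every entrywise power of $G$ is positive semidefinite and so has nonnegative average. The $j$-th entrywise power has trace $n$ and rank at most $\binom{k+j-1}{j}$, which gives Welch's bound $\av(G^{2j})\ge1/\binom{k+j-1}{j}$. Consequently,
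\[
\av(\phi(G))\ge\frac{\binom{T}{2j}(2/\pi)^{2j}}{\binom{k+j-1}{j}}
\ge\Big(\frac{T^2}{e\pi^2j(k+j)}\Big)^j\ge2^j .
\]
Let $N$ count the ordered negative pairs in $U$. Then $\E N\le4^{-T}n^2$, and so $\E[|U|^2-2^{j-1}N]\ge4^{-T}n^2$. An outcome that attains at least this value is the required set.
\end{proof}

We finish with the argument of Erd\H{o}s and Szemer\'edi \cite{esz}, in a form that is uniform in the parameters.

\begin{lemma}
\label{lem:esz}
Let $w\ge1$ be an integer with $8w\le r$. A $(w/r)$-sparse set of $n>8(r/w)^{16w}$ vertices contains a homogeneous set of size $r$.
\end{lemma}
\begin{proof}
Suppose not, and consider the graph of the rare sign. The set $V$ of vertices of degree at most $2wn/r$ has size at least $n/2$. Let $I$ be a largest independent subset of $V$. Since $|I|<r$, at most $2wn$ edges leave $I$. Thus at least $n/4-r$ vertices of $V\setminus I$ have at most $b=8w$ neighbors in $I$.

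Classify these vertices by their neighborhoods in $I$. There are at most $(er/b)^b\le(r/w)^b$ classes. No class contains an independent set of size $b+1$, since exchanging it for its neighborhood would enlarge $I$. No class contains a clique of size $r$. By the Erd\H{o}s--Szekeres bound \cite{es}, each class has size at most $\binom{r+b-1}{b}\le(2er/b)^b\le(r/w)^b$. Hence $n/4-r\le(r/w)^{2b}$. As $r\le(r/w)^{2b}$, this contradicts the assumption on $n$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Among $r4^r$ columns, some $r$ have the same signs on the first $2r$ rows. Hence $\Rbl_k(r)\le r4^r$. If $r\le16\sqrt{k}$, then $\Lambda(k,r)\ge cr$, and this bound together with $R_k(r)\le4^r$ gives the upper bounds in (a) and (b). Assume now that $r>16\sqrt{k}$. We will use $\log u\le\log(1+r^2/k)$ and $\log u\le2\log r$.

\emph{Blocks.} Apply Theorem~\ref{thm:rect} with $\epsilon=\sqrt{k}/r$. If $n\ge e^{C\Lambda(k,r)}$, both sides of the resulting rectangle $X\times Y$ have size at least $2re^{8\sqrt{k}}$. At least half of its columns have at most $2\epsilon|X|$ entries of the rare sign. Draw $r$ rows from $X$ without replacement. Such a column avoids the rare sign on these rows with probability at least $(1-4\epsilon)^r\ge e^{-8\sqrt{k}}$. For some choice of rows, at least $r$ columns do so.

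\emph{Groups.} Put
\[
w=\lceil\sqrt{k}/\log u\rceil,\qquad j=\lceil\log_2(2r/w)\rceil,\qquad m=\lfloor8(r/w)^{16w}\rfloor+1 .
\]
Then $8w\le r$ and $2^{1-j}\le w/r$. Since $2r/w\le u\log u$, we also have $j\le C\log u$ and $\log m\le C(\sqrt{k}+\log u)$. By Lemma~\ref{lem:esz}, it suffices to find a $2^{1-j}$-sparse set of size at least $m$. Lemmas~\ref{lem:sparse} and~\ref{lem:id} give, respectively,
\begin{align*}
\log R_k(r)&\le\log m+C\sqrt{k}\,j^{3/2}\le C\sqrt{k}\,(\log u)^{3/2},\\
\log\Rid_k(r)&\le\log m+C\sqrt{j(k+j)}\le C\Lambda(k,r).
\end{align*}

For (c), cover the unit sphere by at most $5^k$ sets of diameter at most $1$. Any two vectors in one set have a positive inner product, so $\Rid_k(r)\le5^kr$.
\end{proof}

\subsection{Lower Bounds}
\label{sub:lower}
We use features in $\{\pm1\}^k$. Densities and norms of functions on this cube refer to the uniform probability measure. The forward and reverse hypercontractive inequalities \cite{odonnell,mossel} state that, for $f,g\ge0$ and $0\le\rho<1$,
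\begin{equation}
\label{eq:hyper}
\|f\|_{1-\rho}\|g\|_{1-\rho}\le\E\Big[f(x)g(y)\prod_{l=1}^k(1+\rho x_ly_l)\Big]\le\|f\|_{1+\rho}\|g\|_{1+\rho},
\end{equation}
where $x$ and $y$ are independent and uniform. In the next two lemmas, we assume $\sqrt{k}\le L\le k/40$ and put $p=e^{-880L^2/k}$. In particular, $L\ge40$.

\begin{lemma}
\label{lem:cube}
If $x,y\in\{\pm1\}^k$ are independent and have densities at most $e^L$, then each of the events $\langle x,y\rangle>0$ and $\langle x,y\rangle<0$ has probability at least $p$.
\end{lemma}
\begin{proof}
A density $f\le e^L$ satisfies $\|f\|_{1+\rho}\le e^{\rho L}$, and also $\|f\|_{1-\rho}\ge e^{-2\rho L}$ when $\rho\le1/2$. Write $\xi=\langle x,y\rangle$, and note that $e^{\lambda\xi}=(\cosh\lambda)^k\prod_l(1+x_ly_l\tanh\lambda)$. We use \eqref{eq:hyper} and the bounds $z^2/4\le\log\cosh z\le z^2/2$ for $0\le z\le1$. For $\lambda=20L/k\le1/2$, they give
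\[
\E e^{\lambda\xi}\ge e^{k\lambda^2/4-4\lambda L}\ge2,\qquad
\E e^{2\lambda\xi}\le e^{2k\lambda^2+4\lambda L}=1/p .
\]
Thus $1\le\E[e^{\lambda\xi}1_{\xi>0}]\le\sqrt{\Pr[\xi>0]/p}$. For the other sign, replace $y$ by $-y$.
\end{proof}

\begin{remark}
\label{rem:sharp}
Let $k$ be odd and $900\le\log(1/\epsilon)\le k/2$. Apply Lemma~\ref{lem:cube} with $L=\frac1{30}\sqrt{k\log(1/\epsilon)}$ to the uniform measures on the two sides of a rectangle. It shows that every $\epsilon$-pure rectangle of the inner product matrix of the cube has density below $e^{-L}$. Theorem~\ref{thm:rect} is therefore sharp in both $k$ and $\epsilon$, up to the constant in the exponent.
\end{remark}

The next proof uses the entropy argument known as correlation rounding \cite{rt}.

\begin{lemma}
\label{lem:entropy}
Let $r\ge2L/p$, and let $x_1,y_1,\dots,x_r,y_r$ be independent uniform points of the cube. The probability that $\langle x_i,y_j\rangle>0$ for all $i,j$ is at most $e^{-Lr/32}$.
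\end{lemma}
\begin{proof}
Write the probability as $e^{-\Delta}$, and suppose that $\Delta\le Lr/32$. Condition on the event. The resulting law is invariant under separate permutations of the $x_i$ and of the $y_i$. Let $P_i=(x_1,y_1,\dots,x_i,y_i)$. With $\mathsf H$ denoting entropy, put
\[
a_i=k\log2-\mathsf H(x_{i+1}\mid P_i),\qquad b_i=k\log2-\mathsf H(y_{i+1}\mid P_i)\qquad(0\le i<r).
\]
These numbers are nonnegative, and the chain rule gives $\sum_i(a_i+b_i)\le\Delta$. By symmetry, the mutual informations satisfy
\[
a_{i+1}-a_i=\mathsf I(x_{i+2};x_{i+1},y_{i+1}\mid P_i)
\ge\mathsf I(x_{i+2};y_{i+1}\mid P_i)=\mathsf I(x_{i+1};y_{i+1}\mid P_i).
\]
In particular $a_i$ is nondecreasing, and so is $b_i$. For $t=\lfloor r/2\rfloor$, it follows that $a_t+b_t\le L/16$. Hence some $i<t$ satisfies
\begin{equation}
\label{eq:pin}
a_i+b_i\le L/16,\qquad\mathsf I(x_{i+1};y_{i+1}\mid P_i)\le\frac{L}{16t}\le\frac{3L}{16r}.
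\end{equation}

With probability at least $1/2$ over $P_i$, the conditional laws $\mu,\nu$ of $x_{i+1},y_{i+1}$ each have relative entropy at most $L/8$ from the uniform law. Fix such a value of $P_i$, and let $f$ be the density of $\mu$. Then $\E_\mu(\log f)_+\le L/8+1/e$, so $\mu(f\le e^{L/2})\ge1/2$. Conditioning on this set gives a density at most $2e^{L/2}\le e^L$. The same holds for $\nu$.

By Lemma~\ref{lem:cube}, $\mu\times\nu$ gives mass at least $p/4$ to the pairs with negative inner product. The conditional joint law gives them mass zero. Its relative entropy from $\mu\times\nu$ is thus at least $-\log(1-p/4)\ge p/4$. The mutual information in \eqref{eq:pin} is therefore at least $p/8$. This gives $r\le3L/(2p)$, a contradiction.
\end{proof}

For general heads we also use lexicographic powers, a classical device in Ramsey theory \cite{abbott}. The point is that their rank need not grow with the power.

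\begin{lemma}
\label{lem:power}
Let $S$ be a symmetric $m\times m$ matrix of rank at most $k$, with nonzero off-diagonal entries and no homogeneous set larger than $h$. For every $t\ge1$, there is a matrix of the same kind on $m^t$ vertices, with rank at most $3k+2$ and no homogeneous set larger than $h^t$.
\end{lemma}
\begin{proof}
The symmetric matrix with entries $-(a-b)^2s_{ab}$ has zero diagonal and rank at most $3k$. Write its entries as $\omega(z_a,z_b)$ for a symmetric bilinear form $\omega$ on $\mathbb R^{3k}$. For a word $\mathbf a\in\{1,\dots,m\}^t$, put $z_{\mathbf a}=\sum_i\eta^iz_{a_i}$, and define
\[
s'_{\mathbf{ab}}=\omega(z_{\mathbf a}-z_{\mathbf b},z_{\mathbf a}-z_{\mathbf b}).
\]
Expanding the right side shows that this matrix has rank at most $3k+2$. If $\mathbf a$ and $\mathbf b$ first differ at position $i$, then
\[
s'_{\mathbf{ab}}=\eta^{2i}\big(2(a_i-b_i)^2s_{a_ib_i}+O(\eta)\big).
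\]
For small $\eta>0$, this has the sign of $s_{a_ib_i}$ for all pairs of words. In a homogeneous set, each prefix is therefore followed by at most $h$ different letters.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We first show that $\log\Rbl_k(r)$ and $\log\Rid_k(2r)$ are at least $c\Lambda(k,r)$. Let $K=e^{3600}$. Since both Ramsey numbers are at least $r$ and $\Lambda\le r+\log r$, we may assume $r^2\ge K$. Replace $k$ by the largest odd integer $k'\le\min(k,r^2/K)$. This does not increase the Ramsey numbers. It decreases $\Lambda$ by at most a constant factor, because
\[
k\log(1+r^2/k)\le\min\{r^2,\ k\log(1+r^2/k')\}\le3Kk'\log(1+r^2/k').
\]
So we may assume that $k$ is odd and $\ell=\log(r^2/k)\ge3600$.

If $\ell>k$, then $\Lambda\le C\log r$ and the trivial bound suffices. Otherwise put $L=\sqrt{k\ell}/60$. Then $\sqrt{k}\le L\le k/40$ and
\[
2L/p\le\tfrac1{30}\sqrt{k\ell}\,e^{\ell/4}\le\sqrt{k}\,e^{\ell/2}=r .
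\]
Give $n=\lfloor e^{L/64}\rfloor$ rows and $n$ columns independent uniform vectors from the cube. All inner products are nonzero. By Lemma~\ref{lem:entropy} and the symmetry between the signs, the expected number of $r\times r$ submatrices of constant sign is at most
\[
2\binom nr^2e^{-Lr/32}\le2/(r!)^2<1 .
\]
Hence $\Rbl_k(r)\ge e^{L/64}$. The same count applies to pairs of disjoint $r$-sets in the Gram matrix of $n$ random vectors, so $\Rid_k(2r)\ge e^{L/64}$. Together with the trivial bound, this proves the claim. Part (a) follows, since $\Lambda(k,3r)\le3\Lambda(k,r)$ and bounded $r$ is trivial.

The lower bounds in (b) follow from $R_k\ge\Rid_k$. Indeed, $\Lambda\ge r/\sqrt2$ for $k\ge r^2$, and $\Lambda\ge\sqrt{k\log u}$ for $k\le r^2$.

For (c), the trivial bound handles $k\le4$. For $k\ge5$, put $k'=\lfloor(k-2)/3\rfloor$. By (a), there is a positive semidefinite sign-symmetric matrix of rank at most $k'$ on $m\ge e^{c\sqrt{k\log k}}$ vertices with no homogeneous set of size $k$. Apply Lemma~\ref{lem:power} with $t=\lfloor\log r/\log k\rfloor\ge\log r/(2\log k)$. Since $(k-1)^t<r$, we obtain $R_k(r)>m^t\ge r^{c\sqrt{k/\log k}}$.
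\end{proof}

\section{Consequences for GCNs and Ramsey Graphs}
\label{sec:conseq}
\subsection{Edge Dropping}
Under the assumptions of \cite{wang}, attention cancels a graph neighbor of each vertex that is placed in a homogeneous group of size $r+1$. Their count of such vertices is of order $r^{3/2}n/4^r$. Removing groups greedily, as in \cite{bes}, makes the loss additive. Theorem~\ref{thm:main} then determines when this loss is exponential.

\begin{corollary}
\label{cor:drop}
Let $k\ge3$ and $r\ge2$. For every sign-symmetric head of width $k$, disjoint homogeneous groups of size $r+1$ cover all but at most $R_k(r+1)-1$ vertices. For every $n\ge R_{k-2}(r)$, some such head forces at least $R_{k-2}(r)-1$ vertices to remain uncovered. Thus the worst-case number of uncovered vertices is $e^{o(r)}$ if and only if $k=o(r^2)$.
\end{corollary}
\begin{proof}
For the first statement, remove homogeneous groups until none remains. For the second, take a matrix of rank at most $k-2$ on a set $X$ of $R_{k-2}(r)-1$ vertices with no homogeneous $r$-set. Add vertices with score $+1$ among themselves and score $-1$ to and from $X$. The rank is at most $k$. A homogeneous set that meets $X$ contains at most one added vertex, so it has size at most $r$. The last statement follows from Theorem~\ref{thm:main}(b).
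\end{proof}

The corollary concerns the arrangement used in \cite{wang}, where attention stays inside closed groups. If each vertex may choose its own $r$ sources, the pigeonhole principle covers every vertex once $n\ge2r$.

\subsection{The Sign-rank of Ramsey Graphs}
The \emph{sign-rank} of a graph is the least rank of a real matrix that is positive on its edges and negative on its non-edges. The diagonal is unrestricted. Equivalently, it is the least width of a head whose score signs describe the graph. A graph on $n\ge2$ vertices is \emph{$K$-Ramsey} if all its cliques and independent sets have size less than $K\log n$.

\begin{corollary}
\label{cor:ramsey}
For each $K\ge2$ there is $c_K>0$ such that every $K$-Ramsey graph on $n$ vertices has sign-rank at least $c_K\log^2n$. For a sufficiently large absolute constant $K$, there are $K$-Ramsey graphs of sign-rank $O(\log^2n)$ for every $n\ge2$.
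\end{corollary}
\begin{proof}
Let $k$ be the sign-rank and $r=\lceil K\log n\rceil$, so that $n<R_k(r)$. We may assume $k\le r^2$. Theorem~\ref{thm:main}(b) gives $\log n\le Cr(\log u)^{3/2}/u$. Thus $u=2r/\sqrt{k}$ is bounded in terms of $K$, which is the first statement. For the second, take $r=\lceil C\log n\rceil$ and $k=r^2$ in Theorem~\ref{thm:main}(b).
\end{proof}

In particular, dimension of order $r^2$, as used in \cite{msx,hms}, is necessary for any exponential Ramsey construction from the sign of one bilinear form. This holds for every choice of points and for indefinite forms. It also holds with a nonzero threshold, which adds at most one to the rank.

\section{Conclusion}
\label{sec:conclusion}
We have studied the Ramsey argument for Global Self-attention under the rank constraint of an attention head. Its cost is exponential in the group size exactly when the width is at least quadratic in that size. The underlying theorem on nearly homogeneous rectangles is sharp up to the constant in the exponent, as are the bounds for query--key blocks and for identity heads.

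For groups of a general head, we have not determined the exact order. The two bounds on $\log R_k(r)$ in Theorem~\ref{thm:main}(b) differ by a factor $\log(2r/\sqrt{k})$. Our upper bound improves on $r^{O(k)}$ when $\log r=o(k)$, but not for fixed $k$ and $r\to\infty$. In that regime, the degree of growth lies between $c\sqrt{k/\log k}$ and $Ck$, and its order remains open.

\end{document}
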